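# Optimal predictor transformations for dimension reduction by forward selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexible dimension reduction transforms each of $p$ predictors separately and then seeks a few sufficient linear combinations. Making their number $d$ as small as possible is a nonconvex search over functions. We show that this search has a greedy solution. Suppose that the predictors have a positive density on a box, and that the regression is not locally constant in any active predictor. The link need only be measurable, and the transformations, which are continuous and piecewise smooth, need not be monotone. Then one set of transformations is optimal for all subsets of the predictors at once, and forward selection finds the smallest dimension. We also describe all minimal reductions. Contrary to a published claim, they need not be unique. For a real-analytic regression function with exact gradients, our algorithm returns a globally minimal reduction with probability one. It uses the gradient at $O(d^2\log p)$ points and then along at most $d+1$ curves. A perturbation bound covers the first of these stages when gradients are estimated.

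**Key words:** Identifiability; Lie algebra; Matroid; Sufficient dimension reduction.

## 1 Introduction

The complexity of a regression depends on the scales on which its variables are measured. Box & Cox (1964) chose scales from a parametric family, and Breiman & Friedman (1985) chose them nonparametrically. In sufficient dimension reduction (Li 1991, Cook 1998), complexity is measured by the number of linear combinations of the predictors that carry all the information about the response. A good choice of scales can lower this number from $p$ to one. It is natural to ask which choice is best, and how it can be found.

Wang et al. (2014) formalized the question through the model
$$Y\perp\!\!\!\perp X\mid B^\top f(X),\qquad f(X)=\{f_1(X_1),\dots,f_p(X_p)\}^\top. \tag{1.1}$$
They took the $f_j$ to be normal scores or iteratively fitted monotone splines; see also Mai & Zou (2015). Closest to our work is Wang & Zhu (2018), who allowed non-monotone $f_j$ and estimated them by optimal scoring. Their algorithm may stop at a local minimum. Their asymptotic theory needs a known finite-dimensional space containing each $f_j$, together with linearity and coverage conditions. More is known for a single index, where (1.1) is an additive model with unknown link (Horowitz 2001, Horowitz & Mammen 2007).

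In this paper we solve the population problem for any number of indices. We assume a positive design density on a box and exclude flat pieces of the regression. Call a set of predictors irreducible if no transformations allow it to be replaced by fewer linear combinations. Theorem 2.1 shows that every maximal irreducible set has the same size, and that this size is the smallest attainable dimension. Theorem 2.2 describes all reductions of that dimension. For analytic regression functions with exact gradients, Theorem 2.3 turns these facts into an algorithm with no numerical optimization. No linearity condition or basis for the transformations is used. Example 3.1 shows that the identifiability claim in Proposition 2.1 of Wang & Zhu (2018) is false as stated.

Several of our tools have earlier sources. Ratios of partial derivatives were used to detect separability by Leontief (1947) and to recover additive components by Horowitz (2001). Gradients give linear reductions in Samarov (1993) and Constantine et al. (2014). They give nonlinear reductions, through numerical minimization, in Bigoni et al. (2022). Treating infinitesimal symmetries as solutions of linear equations is Lie's method (Olver 1995). The three Lie algebras in Theorem 2.2 also appear in Dufour's (2017) study of local symmetries of webs. The observation that drives our results is that symmetries whose supports overlap only in a symmetry-free set must commute, and can therefore be linearized by the same transformations.

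## 2 Methodology

### 2.1 Reductions and symmetries

Let $X$ take values in an open box $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, possibly unbounded, with an almost everywhere positive density. Let $m$ be the family of functions $P(Y\le y\mid X=x)$, with $y$ rational. A statement about $m$ refers to all its members.

Our arguments apply to any countable family of bounded measurable functions. After composition with $\arctan$, they also apply to a mean function. If $Y=\mu(X)+\epsilon$ with $\epsilon$ independent of $X$, we may take $m=\mu$.

A *transformation* is a continuous function on $\mathcal X_j$ that is $C^2$, with nonzero derivative, outside a locally finite set. A *reduction* $(f,B)$ consists of $p$ transformations and a $p\times d$ matrix of rank $d$ such that
$$m(x)=G\{B^\top f(x)\}\quad\text{almost everywhere}$$
for some measurable $G$. For conditional distribution functions this is (1.1). The least possible $d$ is the *structural dimension* $d_0$, and a reduction attaining it is *minimal*. We assume:

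**(A)** For each $j$, there is no open sub-box on which $m$ is almost everywhere free of $x_j$.

Predictors that do not enter $m$ at all are deleted beforehand. After this deletion, (A) holds for every real-analytic $m$.

A *symmetry* is a vector field $v(x)=\{v_1(x_1),\dots,v_p(x_p)\}$ such that
$$\sum_{j=1}^p v_j(x_j)\,\partial_jm(x)=0. \tag{2.1}$$
Each $v_j$ must be $C^1$ outside a locally finite set, and (2.1) must hold in the sense of distributions off the corresponding hyperplanes. Fields equal almost everywhere are identified. The support of $v$ is $\{j:v_j\not\equiv0\}$. Write $\mathfrak V$ for the space of symmetries, and $\mathfrak V_T$ for those supported in $T$. The bracket is $[u,v]_j=u_jv_j'-u_j'v_j$.

Every reduction gives a $(p-d)$-dimensional space of commuting symmetries,
$$\mathfrak a(f,B)=\{(a_1/f_1',\dots,a_p/f_p'):B^\top a=0\}.$$
A symmetry is *admissible* if it belongs to such a space. Two reductions are *equivalent* if they give the same space. Equivalence permits affine changes of the $f_j$, with the matching changes of $\mathrm{span}(B)$. It leaves $f_j$ unrestricted when the $j$-th unit vector lies in $\mathrm{span}(B)$.

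### 2.2 Minimal reductions

Let $B_T$ consist of the rows of $B$ indexed by $T$. The set $T$ is *reducible* if $\mathrm{rank}(B_T)<|T|$ for some reduction, and *irreducible* otherwise. Thus $T$ is reducible when $X_T$ can be replaced by fewer than $|T|$ combinations of its transformed components, the other predictors being kept. Different sets might be expected to need conflicting transformations. Our first result rules this out.

**Theorem 2.1.** *Under (A), there is a reduction $(f^\circ,B^\circ)$ such that*
$$\mathrm{rank}(B^\circ_T)\le\mathrm{rank}(B_T)\quad\text{for every reduction }(f,B)\text{ and every set }T. \tag{2.2}$$
*Consequently, the irreducible sets are the sets of linearly independent rows of $B^\circ$. They form a matroid, and every maximal irreducible set has exactly $d_0$ elements.*

Hence we may inspect the predictors in any order and keep each one that leaves the selected set irreducible. The number kept is $d_0$.

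Let $\mathfrak{aff}$ be the Lie algebra with basis $e,h$ and bracket $[e,h]=e$. An element $u$ of $\mathfrak{sl}_2(\mathbb R)$ is *elliptic* if the map $[u,\cdot\,]$ has non-real eigenvalues.

**Theorem 2.2.** *Assume (A), and let $I$ be a maximal irreducible set. For $j\notin I$, let $\mathfrak c_j$ be the span of the admissible symmetries supported in $I\cup\{j\}$.*

*(i) The spaces $\mathfrak a(f,B)$ of minimal reductions are exactly the sums $\bigoplus_{j\notin I}\mathbb Ru^j$, where each $u^j$ is an arbitrary nonzero admissible element of $\mathfrak c_j$.*

*(ii) Each $\mathfrak c_j$ has dimension at most $d_0$, and is a Lie algebra isomorphic to $\mathbb R$, $\mathfrak{aff}$ or $\mathfrak{sl}_2(\mathbb R)$. In the second case, the admissible lines are $\mathbb Re$ and $\mathbb R(h-ce)$, where $c$ avoids the ranges of all the continuous functions $h_k/e_k$ with $e_k\not\equiv0$. In the third case, every elliptic element is admissible.*

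*The minimal reduction is therefore unique up to equivalence if and only if every $\mathfrak c_j$ has dimension one.*

**Remark 2.1.** Theorem 2.2 needs a condition such as (A). If $Y=1(X_1>X_2)$, then $g(X_1)-g(X_2)$ is sufficient for every increasing transformation $g$.

### 2.3 Algorithm

Now let $p\ge2$, and let $m:\mathcal X\to\mathbb R^K$ be nonconstant and real analytic. It may be a mean function, or the conditional mean of $K$ basis functions of $Y$.

Draw $x^*,x^1,x^2,\dots$ independently from any density on $\mathcal X$. Let $x[H]$ be the point that agrees with $x$ on the coordinates in $H$ and with $x^*$ elsewhere. Let $\mathcal H$ be the family of $L=2\lceil\log_2p\rceil$ index sets obtained by fixing one binary digit of $j-1$. For any $i\ne j$, some member of this standard separating family contains $j$ and omits $i$.

Given $I$ and $j\notin I$, put $T=I\cup\{j\}$. For $a\in\mathbb R^T$ and $k\in T$, define
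$$V_k(a,y)=-\sum_{i\in T\setminus\{k\}}a_i\,\frac{\langle\partial_im(y),\partial_km(y)\rangle}{|\partial_km(y)|^2}. \tag{2.3}$$
Let $N(I,j)$ be the space of solutions $a$ of the linear equations
$$\sum_{k\in T}a_k\,\partial_km(x^*)=0, \tag{2.4}$$
$$\sum_{k\in I}V_k(a,x[\{k\}])\,\partial_km(x)+V_j(a,x[H\setminus I])\,\partial_jm(x)=0. \tag{2.5}$$
In (2.5), $x$ runs over $x^1,\dots,x^{|I|}$, and $H$ runs over the members of $\mathcal H$ containing $j$. The same evaluation points serve all candidates $j$.

The algorithm has four steps.

1. **Initialization.** Delete every predictor with $\partial_jm(x^*)=0$, and give it a zero row in $B$. Set $I=\emptyset$.

2. **Forward selection.** While some $j\notin I$ has $N(I,j)=\{0\}$, add the first such $j$ to $I$.

3. **Reconstruction.** Evaluate the gradient on the coordinate lines through $x^*$ indexed by $I$. Evaluate it also on one analytic curve through $x^*$ along which $x_I$ is fixed and every other coordinate traverses its interval. Along these curves, (2.3) extends each $a\in N(I,j)$ to a symmetry. According as $N(I,j)$ has dimension one, two or three, let $u^j$ be a generator, the bracket of two basis elements, or an elliptic element.

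4. **Output.** Write $u^j_k=c^j_kw_k$, with constants $c_k^j$ and nonzero functions $w_k$. Take $w_k=1$ if all $u^j_k$ vanish. Let $Z$ be the set of $k$ for which $w_k$ has a zero in $\mathcal X_k$. Set $f_k=\int dx_k/w_k$ for $k\notin Z$, and $f_k(x_k)=x_k$ for $k\in Z$. Let the columns of $B$ be a basis of the orthogonal complement of
$$\{c\in\mathrm{span}(c^j:j\notin I):\ c_k=0\text{ for all }k\in Z\}.$$

Poles of $w_k$ are allowed. They give the critical points of $f_k$, and in this way produce non-monotone transformations.

### 2.4 Theoretical properties

**Theorem 2.3.** *Let $m$ be as in Section 2.3, with exact gradients. With probability one, every step is well defined, and the output is a reduction satisfying (2.2). In particular, it is minimal. Steps 1 and 2 use at most*
$$1+d_0(d_0+1)(1+\lceil\log_2p\rceil)$$
*gradient evaluations and $O(Kd_0^4\,p\log p)$ arithmetic operations. Step 3 uses the gradient along at most $d_0+1$ curves.*

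For $p=1000$ and $d_0=2$, the selection stage needs at most 67 gradients. Steps 3 and 4 also involve linear algebra and the differentiation, integration and inspection for zeros of univariate functions. These operations are taken to be exact, and are not included in the count.

With estimated gradients, we run Steps 1 and 2 treating derivative norms and singular values below a threshold $\tau$ as zero. Fix evaluation points for which Theorem 2.3 holds. Choose $\gamma\in(0,1]$ so that, in the exact run, all active partial derivatives have norms in $[\gamma,1/\gamma]$, and all nonzero singular values of the systems (2.4)–(2.5) are at least $\gamma$.

**Theorem 2.4.** *Suppose that each partial derivative at these points is estimated with error at most $\delta$, and put $\eta=18d_0^2L^{1/2}\gamma^{-4}\delta$. If $\eta<\tau\le\gamma/2$, then Steps 1 and 2 select the same set $I$ as the exact run. Each estimated null space has the correct dimension, and its unit vectors lie within $2\eta/\gamma$ of $N(I,j)$.*

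**Corollary 2.1.** *Suppose also that $Z=\emptyset$ and that each final $N(I,j)$ is one-dimensional. Let the gradient estimator have pointwise error $O_P(\delta_n)$, where $\delta_n\to0$, and take $\tau=\delta_n^{1/2}$. Then the selected set has size $d_0$ with probability tending to one. The orthogonal complement of the estimated null vectors, within the active coordinates, estimates $\mathrm{span}(B)$ with error $O_P(\delta_n)$ under the normalization $f_j'(x_j^*)=1$.*

**Remark 2.2.** In a designed experiment, each partial derivative can be estimated from observations on one line. Averaged central differences then give $\delta_n=n^{-1/3}$ for every fixed $p$, if the errors are independent with bounded variance. With observational data, $\delta_n$ is the rate of a $p$-variate gradient estimator. We do not claim optimal statistical rates, and we do not analyze Steps 3 and 4 under noise.

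## 3 Examples

Throughout, $\epsilon$ is independent of $X$.

**Example 3.1.** Let $Y=(X_1+X_2)X_3+\epsilon$ on $(0,\infty)^3$. The identity $v_1(x_1)x_3+v_3(x_3)(x_1+x_2)=0$ forces $v_1=v_3=0$. Thus $\{1,3\}$ is irreducible, and both
$$(X_1+X_2,\ X_3)\qquad\text{and}\qquad(\log X_1+\log X_3,\ \log X_2+\log X_3)$$
are minimal reductions. Both satisfy $f_j'(1)=1$ for all $j$, yet their subspaces differ. This contradicts Proposition 2.1 of Wang & Zhu (2018), whose proof obtains its final linear identity at only one value of $x$.

Here $\mathfrak c_2\cong\mathfrak{aff}$, with $e=(1,-1,0)$ and $h=(x_1,x_2,-x_3)$. Theorem 2.2 permits only $c=0$, so there are exactly two minimal reductions. On $(1,2)^3$ there is a continuum.

**Example 3.2.** Let $Y=(X_1+\dots+X_{p-1})X_p+\epsilon$ on $(0,\infty)^p$, with $p\ge4$. By Lemma 4.1 below, $\mathfrak V$ is spanned by $h=(x_1,\dots,x_{p-1},-x_p)$ and the translations preserving both factors. Logarithms give a reduction of dimension $p-1$, with $\mathfrak a=\mathbb Rh$. This space cannot be enlarged, since only multiples of $h$ commute with $h$. Improving a reduction step by step can therefore fail badly. Forward selection returns $I=\{1,p\}$ and the unique minimal reduction, of dimension two.

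**Example 3.3.** On four disjoint bounded intervals, let
$$Y=\frac{(X_1-X_3)(X_2-X_4)}{(X_1-X_4)(X_2-X_3)}+\epsilon .$$
The symmetries are $\{P(x_1),\dots,P(x_4)\}$, where $P$ is a polynomial of degree at most two. Hence $d_0=3$ and $\mathfrak c_j\cong\mathfrak{sl}_2(\mathbb R)$. Every $P$ without a root in the intervals gives a minimal reduction, with $f_j'=1/P$.

**Example 3.4.** Example 3.5 of Wang & Zhu (2018) has mean $q(X_1)X_2$, where $q(t)=1+(t^2-1)/\sqrt2$ is positive. Step 2 gives $I=\{1\}$, and Step 3 gives $u^2=(q/q',-x_2)$. For their Gaussian design, $Z=\{2\}$ and $d_0=2$. If $X_2$ is positive, then $Z=\emptyset$, and the algorithm returns the single index $\log q(X_1)+\log X_2$.

## 4 Appendix

A $C^1$ field $v$ *annihilates* a bounded function $M$ if $\int M\,\mathrm{div}(\varphi v)=0$ for all compactly supported $C^1$ functions $\varphi$. We use three elementary facts.

**(F1)** Annihilation is a local property. It is preserved by multiplying $v$ by a $C^1$ function, and by $C^2$ changes of variables.

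**(F2)** On a box, a space $A$ of constant fields annihilates $M$ if and only if $M$ is almost everywhere a function of the projection onto $A^\perp$.

**(F3)** Suppose that a $C^1$ field $v$ annihilates $M$ off a hyperplane $z_k=c$. It annihilates $M$ across the hyperplane if $v_k\equiv0$, or if $z_k\mapsto M(z_k,\cdot)$ is continuous locally in measure.

For (F3), multiply $\varphi$ by a cutoff $\chi\{(z_k-c)/\varepsilon\}$ that vanishes near the hyperplane. The term containing the derivative of the cutoff tends to the jump at $c$ of $\int M\varphi v_k\,dz_{-k}$, which is zero.

**Lemma 4.1.** *Under (A), $\dim\mathfrak V_T\le|T|-1$ for nonempty $T$. The same bound holds on every sub-box.*

*Proof.* Let $W$ be a finite-dimensional subspace of $\mathfrak V_T$, and put $D(x)=\{v(x):v\in W\}$. Choose a box on which all members of $W$ are $C^1$ and $\dim D(x)$ is constant.

The set where $D(x)$ contains the $k$-th unit vector is relatively closed. It has empty interior. Otherwise that vector would locally be a combination of members of $W$ with $C^1$ coefficients, and (F1) would give $\partial_km=0$ there, contrary to (A). Hence there is a box $Q$ on which $D(x)$ contains no coordinate vector.

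Fix $x^0\in Q$, and suppose that $v\in W$ vanishes at $x^0$. If only the $k$-th coordinate of $x^0$ is changed, the value of $v$ is a multiple of the $k$-th unit vector, and so is zero. Thus $v=0$ on $Q$. On $\mathcal X_k\times Q_{-k}$, equation (2.1) now reads $v_k\partial_km=0$, and (A) gives $v_k\equiv0$. Evaluation at $x^0$ therefore embeds $W$ in a proper subspace of $\mathbb R^T$. ∎

Say that a symmetry $v$ *straightens* $x_k$ by a transformation $F$ if $v_k=1/F'$ and $m(x)=M\{F(x_k),x_{-k}\}$ almost everywhere, where $z\mapsto M(z,\cdot)$ is continuous locally in measure on the interior $J$ of $F(\mathcal X_k)$.

**Lemma 4.2.** *Assume (A), and let $v$ straighten $x_k$ by $F$. For every $u\in\mathfrak V$, we have $F'u_k=w\circ F$, where $w$ solves a homogeneous linear differential equation with constant coefficients. In particular, $w$ extends analytically to $\mathbb R$.*

*Proof.* Restrict the other coordinates to a box $Q$ on which their components of $u$ and $v$ are $C^1$, and each $v_i$ is identically zero or nowhere zero. In the latter case use $\int dx_i/v_i$ as the coordinate. With $z=F(x_k)$, the field $v$ becomes a constant vector $a$ with $a_k=1$.

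Between consecutive exceptional points, $F$ is a diffeomorphism onto an open interval, which we call a branch. The branches cover $J$ except for a locally finite set. On each branch, $u$ becomes a field $(w,u_{-k})$ annihilating $M$. Where two branches overlap, the difference of the two fields has only a $k$-th component, which vanishes by (A). Thus $w$ is a single function on $J$, of class $C^1$ off a locally finite set.

By (F3) and (F2), $M$ is invariant under translation along $a$ in $J\times Q$. On any relatively compact sub-box $R$, small translates of $(w,u_{-k})$ along $a$ are therefore symmetries of $M$. By Lemma 4.1, the functions $w(\cdot+t)$, for small $|t|$, span a finite-dimensional space on $R_k$.

All members of this space are $C^1$ outside one finite set. A singularity of $w$ would move with $t$, so there is none in $R_k$. The distributional derivatives of $w$ are limits of finite differences, and hence lie in the same space. They are therefore linearly dependent. So $w$ solves an equation with constant coefficients on each such $R_k$. By analyticity, one equation holds throughout $J$. ∎

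The last step is the classical argument for translation-invariant spaces (Anselone & Korevaar 1964).

**Lemma 4.3.** *Assume (A), and suppose that each $x_k$, $k\in T$, is straightened by some $F_k$.*

*(i) $\mathfrak V_T$ is a Lie algebra.*

*(ii) For $u\in\mathfrak V$ and $k\in T$, we have $u_k=1/g'$ for a transformation $g$ if and only if the function $w$ of Lemma 4.2 has no zero on $F_k(\mathcal X_k)$.*

*(iii) Let $\mathfrak a\subset\mathfrak V_T$ be a subspace whose $k$-th components, for each $k$, are multiples of $1/g_k'$ for one transformation $g_k$. Then $\mathfrak a$ is the space of a reduction.*

*Proof.* Put $z_k=F_k(x_k)$ for $k\in T$, and $z_k=x_k$ otherwise. Under a product probability equivalent to Lebesgue measure, the operators that condition $x_k$ on $z_k$ commute, and each fixes $m$. Hence $m=M(z)$ almost everywhere.

By Lemma 4.2, members of $\mathfrak V_T$ are analytic fields in $z$. Applying (F3) one coordinate at a time shows that they annihilate $M$ on the whole open box of $z$-values. So do their commutators, which proves (i).

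If $w$ has no zero on $F_k(\mathcal X_k)$, take $g=\psi\circ F_k$ with $\psi'=1/w$. Conversely, $u_k=1/g'$ gives $g'=F_k'/(w\circ F_k)$. If $w\{F_k(t_0)\}=0$, then $g$ is unbounded as $t\to t_0$, because $1/w$ is not integrable at a zero of $w$. This contradicts continuity and proves (ii).

For (iii), use the coordinate $\psi_k(z_k)$ from (ii) whenever $\mathfrak a$ has a nonzero $k$-th component. In these coordinates $\mathfrak a$ consists of constant fields on a box, and (F2) gives the reduction. ∎

The next lemma is Lie's classification of vector fields on a line (Olver 1995, Chapter 2), in the form we need.

**Lemma 4.4.** *Let $\mathfrak l$ be a finite-dimensional Lie algebra of analytic fields on an interval, with $1\in\mathfrak l$. Then $\mathfrak l$ is isomorphic to $\mathbb R$, $\mathfrak{aff}$ or $\mathfrak{sl}_2(\mathbb R)$. Its elements extend to $\mathbb R$. Generators of one-dimensional ideals and elliptic elements have no real zero.*

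*Proof.* Since $[1,w]=w'$, the algebra is the solution space of an equation with constant coefficients of order $r=\dim\mathfrak l$. The orders of vanishing at a point are therefore $0,\dots,r-1$. For $r\ge3$, elements of orders $r-2$ and $r-1$ have a bracket of order $2r-4$. Thus $r\le3$.

For $r=2$, the algebra is $\mathrm{span}(1,z)$ or $\mathrm{span}(1,e^{\lambda z})$. Its only one-dimensional ideal is spanned by $1$ or by $e^{\lambda z}$, respectively.

For $r=3$, the equation is $w'''=\alpha w''+\beta w'$. Substituting the bracket of two solutions gives $\alpha(w_1'w_2''-w_1''w_2')=0$, so $\alpha=0$. The algebra is spanned by $(1,z,z^2)$, $(1,e^{\lambda z},e^{-\lambda z})$ or $(1,\cos\lambda z,\sin\lambda z)$. Each is isomorphic to $\mathfrak{sl}_2(\mathbb R)$. If $w(z_0)=0$, then $[w,\cdot\,]$ preserves the filtration by order of vanishing at $z_0$. Its eigenvalues are then real, so $w$ is not elliptic. ∎

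In each of these algebras, commuting elements are linearly dependent.

**Lemma 4.5.** *Let $\mathfrak g$ be a finite-dimensional Lie algebra of symmetries. Suppose that the algebra $\mathfrak l_k$ of its $k$-th components is $0$, $\mathbb R$, $\mathfrak{aff}$ or $\mathfrak{sl}_2(\mathbb R)$ for every $k$. Write $\mathfrak g_T=\mathfrak g\cap\mathfrak V_T$, and let $I$ be maximal with $\mathfrak g_I=0$.*

*(i) The algebras $\mathfrak g_{I\cup\{j\}}$, $j\notin I$, commute with one another, and their sum is direct. Each is isomorphic to $\mathbb R$, $\mathfrak{aff}$ or $\mathfrak{sl}_2(\mathbb R)$.*

*Choose $u^j\in\mathfrak g_{I\cup\{j\}}$ by the rule in Step 3, and put $\mathfrak a^\circ=\bigoplus_j\mathbb Ru^j$.*

*(ii) Each nonzero $u^j_k$ spans an ideal of $\mathfrak l_k$ or is elliptic in $\mathfrak l_k$.*

*(iii) If $\mathfrak g_T\ne0$, then $\mathfrak a^\circ\cap\mathfrak g_T\ne0$.*

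*Proof.* The support of a bracket lies in the intersection of the two supports. Hence every $\mathfrak g_T$ is an ideal, and for $j\ne j'$,
$$[\mathfrak g_{I\cup\{j\}},\mathfrak g_{I\cup\{j'\}}]\subset\mathfrak g_I=0 .$$
Taking the $j$-th component is injective on $\mathfrak g_{I\cup\{j\}}$. The image is an ideal of $\mathfrak l_j$, and is nonzero by maximality of $I$. This proves (i).

Either $\mathbb Ru^j$ is an ideal of $\mathfrak g$, or $u^j$ is elliptic in an ideal isomorphic to $\mathfrak{sl}_2(\mathbb R)$. Here we use that the derived algebra of an ideal is an ideal. Taking components gives (ii). In both cases, $u^j$ lies in a minimal ideal of $\mathfrak g$.

For (iii), let $\mathfrak m\subset\mathfrak g_T$ be a minimal nonzero ideal of $\mathfrak g$. Each component map is zero or injective on $\mathfrak m$, and it is injective for some $j\notin I$. So $\mathfrak m$ is isomorphic to an ideal of $\mathfrak l_j$. It is not $\mathfrak{aff}$, since $[\mathfrak m,\mathfrak m]$ would then be a smaller ideal.

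If $\mathfrak m\cong\mathfrak{sl}_2(\mathbb R)$, then both $\mathfrak m$ and $\mathfrak g_{I\cup\{j\}}$ map isomorphically onto $\mathfrak l_j$. Their bracket is nonzero, so they intersect and therefore coincide. Thus $u^j\in\mathfrak g_T$.

Otherwise $\mathfrak m=\mathbb Rv$. Minimal ideals coincide or commute, so $v$ commutes with every $u^j$. Hence $v_j=c_ju^j_j$ for constants $c_j$, $j\notin I$. Then $v-\sum_jc_ju^j\in\mathfrak g_I=0$, and $v\in\mathfrak a^\circ$. ∎

**Proof of Theorem 2.1.** Let $S$ be the union of the supports of all admissible symmetries. For $k\in S$, choose a reduction $(f,B)$ and a vector $a$ with $B^\top a=0$ and $a_k=1$. The rows $b_i$, $i\ne k$, span $\mathbb R^d$, so $W=\sum_{i\ne k}b_if_i(X_i)$ has a density. By continuity of translation, $z\mapsto G(b_kz+W)$ is continuous in probability. Thus an admissible symmetry straightens $x_k$ by $f_k$.

Lemmas 4.1–4.4 now show that $\mathfrak g=\mathfrak V_S$ satisfies the assumptions of Lemma 4.5. The members of $\mathfrak a^\circ$ commute, so their $k$-th components are proportional. By Lemmas 4.5(ii) and 4.4, each nonzero component has no zero in the straightening coordinate. Lemma 4.3 gives a reduction with $\mathfrak a(f^\circ,B^\circ)=\mathfrak a^\circ$.

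If $T$ is reducible, then $\mathfrak g_T\ne0$. By Lemma 4.5(iii), the rows of $B^\circ_T$ are then dependent, which in turn makes $T$ reducible. These three properties are therefore equivalent. So any independent set of rows of $B^\circ$ is independent in every reduction. This is (2.2), and the remaining claims follow. ∎

**Proof of Theorem 2.2.** By the preceding proof, $I$ is maximal with $\mathfrak g_I=0$, and $|I|=d_0$. In a minimal reduction, the rows indexed by $I$ form a basis. Hence $\ker B^\top$ has a basis with one vector supported in each $I\cup\{j\}$, and $\mathfrak a(f,B)$ has the stated form.

Conversely, any choices of $u^j$ commute, by Lemma 4.5(i), and so have proportional components. By Lemma 4.3(iii), their span is the space of a reduction of dimension $|I|$. This proves (i).

Now $\mathfrak c_j\subset\mathfrak g_{I\cup\{j\}}$, which has dimension at most $d_0$ by Lemma 4.1. Every element chosen by the rule in Step 3 is admissible. Elliptic elements span $\mathfrak{sl}_2(\mathbb R)$. Thus $\mathfrak c_j$ equals $\mathfrak g_{I\cup\{j\}}$, unless the latter is $\mathfrak{aff}$ and $\mathfrak c_j=\mathbb Re$.

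In the affine case, work in the straightening coordinates. If $e_k\equiv0$, then $h_k$ is identically zero, or spans a one-dimensional ideal and has no zero. If $e_k\not\equiv0$, then $e_k$ has no zero, and $h_k-ce_k$ vanishes exactly where $h_k/e_k=c$. Lemma 4.3 gives (ii). ∎

**Proof of Theorem 2.3.** A nonzero analytic function vanishes only on a null set. So, almost surely, Step 1 deletes exactly the inactive predictors and no denominator in Step 2 vanishes.

*The symmetries.* Let $v\in\mathfrak V$. Fix non-exceptional values of $x_{-k}$ near $x^*_{-k}$, and solve (2.1) for $v_k$. This shows that $v_k$ is meromorphic on $\mathcal X_k$ and finite at $x_k^*$. Hence $\mathfrak V$ is the Lie algebra of meromorphic solutions of (2.1). On a small interval, any nonzero component can be made equal to $1$ by a change of variable. By Lemmas 4.1 and 4.4, Lemma 4.5 applies with $\mathfrak g=\mathfrak V$.

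*The linear systems.* Let $T=I\cup\{j\}$. If $v\in\mathfrak V_T$ and $a=v(x^*)$, then (2.1) gives
$$V_k(a,x[\{k\}])=v_k(x_k),\qquad V_j(a,x[H\setminus I])=v_j(x_j)$$
for $k\in I$ and any set $H$ containing $j$. Thus $a$ solves (2.4)–(2.5). It also determines $v$ from the gradient along the curves of Step 3.

Conversely, suppose that $a$ satisfies (2.4), and satisfies (2.5) identically in $x$ for every $H\in\mathcal H$ containing $j$. Since $\partial_jm\not\equiv0$, the function $V_j(a,x[H\setminus I])$ is the same for all these $H$. Every $i\ne j$ is omitted by one of them, so this function depends only on $x_j$. The coefficients in (2.5) therefore form a symmetry $v\in\mathfrak V_T$, and (2.4) gives $v(x^*)=a$.

The solutions of (2.4) form a space of dimension at most $|I|$. Impose (2.5) at $x^1,x^2,\dots$ in turn. If the current space contains a vector that does not come from a symmetry, then by analyticity the next point excludes that vector almost surely. So $|I|$ points suffice. There are finitely many pairs $(I,j)$, and hence almost surely
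$$N(I,j)=\{v(x^*):v\in\mathfrak V_{I\cup\{j\}}\}$$
for all of them.

Step 2 therefore stops at a maximal set with $\mathfrak V_I=0$. This set is irreducible, so $|I|\le d_0$. Lemma 4.5 shows that Steps 3 and 4 are well defined.

*The output is a reduction.* Let $k\notin Z$, and let $u\in\mathfrak a^\circ$ have $u_k=w_k$. Then $F=\int dx_k/w_k$ is analytic and nonconstant. We show that $u$ straightens $x_k$ by $F$.

Write $m=m(t,y)$, with $t=x_k$. Fix $y$ away from the poles of $u_{-k}$, and let $\Phi$ be the local flow of $u_{-k}$. By (2.1), the function $s\mapsto m\{s,\Phi_{F(s)-F(t)}(y)\}$ is constant. Hence, for $t$ near any $t_0$,
$$m(t,y)=A_{t_0}\{F(t)\},\qquad A_{t_0}(z)=m\{t_0,\Phi_{F(t_0)-z}(y)\},$$
and $A_{t_0}$ is analytic near $F(t_0)$.

On a compact interval, $F$ has finitely many monotone pieces. Along each piece, the germs $A_{t_0}$ join to form one analytic function. Two analytic functions on intervals that share a germ agree on the whole intersection. By induction over the pieces, all the germs belong to one function.

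Therefore $F(t)=F(t')$ implies $m(t,y)=m(t',y)$, and by continuity this holds for all $y$. The resulting function of $(F(t),y)$ is continuous, since preimages under $F$ can be chosen locally in a compact interval. So $u$ straightens $x_k$. By Lemma 4.3(iii), the members of $\mathfrak a^\circ$ with zero components on $Z$ form the space of a reduction. This is the reduction in Step 4.

*The output is optimal.* Let $k\in S$, with $S$ as in the proof of Theorem 2.1. Lemma 4.2 applies to the $k$-th components of all symmetries. By Lemmas 4.5(ii), 4.4 and 4.3(ii), $1/w_k$ has a continuous primitive on $\mathcal X_k$. A meromorphic $w_k$ with this property has no zero. Thus $S\cap Z=\emptyset$.

If $T$ is reducible, it follows that $\mathfrak V_{T\setminus Z}\ne0$. By Lemma 4.5(iii), some nonzero member of $\mathfrak a^\circ$ is supported in $T\setminus Z$. The rows of the output matrix indexed by $T$ are then dependent, which proves (2.2).

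*Cost.* Let $r\le d_0$ be the final size of $I$. The gradient is evaluated at $x^*$, at $r$ points $x^s$, and at $r^2$ points $x^s[\{k\}]$. Over all stages there are at most $Lr(r+1)/2$ points $x^s[H\setminus I]$. Adding these gives the stated bound. There are $r+1$ stages, each with at most $p$ systems of at most $K(1+rL)$ equations in at most $r+1$ unknowns. This gives the operation count. ∎

**Proof of Theorem 2.4.** Since $\delta\le\eta<\tau\le\gamma/2$, Step 1 is correct. Each ratio in (2.3) has absolute value at most $\gamma^{-2}$. The identity
$$\left|\frac{a}{|a|^2}-\frac{b}{|b|^2}\right|=\frac{|a-b|}{|a|\,|b|}$$
shows that its error is at most $4\delta\gamma^{-3}$. The product of a ratio and a partial derivative then has error at most $9\delta\gamma^{-4}$.

A system has at most $(d_0+1)(1+d_0L)\le4d_0^2L$ coefficients in $\mathbb R^K$, each with error at most $9d_0\delta\gamma^{-4}$. Hence its matrix $A$ satisfies $\|\hat A-A\|\le\eta$. By Weyl's inequality, all ranks are found correctly, and by induction the same indices are selected. A unit vector $a$ in an estimated null space satisfies $|Aa|\le|\hat Aa|+\eta\le2\eta$. Its distance from $\ker A$ is at most $2\eta/\gamma$. ∎

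**Proof of Corollary 2.1.** Since $Z=\emptyset$, we have $d_0=|I|$, and we may normalize $w_k(x_k^*)=1$. Within the active coordinates, $\ker B^\top$ is then the direct sum of the lines $N(I,j)$. The conditions of Theorem 2.4 hold with probability tending to one, with $\delta=O_P(\delta_n)$. The projection onto the span of linearly independent vectors depends smoothly on those vectors, which gives the rate. ∎
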